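\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead]{geometry}
\usepackage{indentfirst}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\valP}{\operatorname{val}(\mathrm{P})}
\newcommand{\valD}{\operatorname{val}(\mathrm{D})}

\begin{document}
\title{An elementary proof of duality for constrained optimal transport in large matching markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yokote's Monge--Kantorovich duality theorem for
matching a continuum of agents to finitely many alternatives under linear
constraints. We obtain the full statement: equality of the values and
attainment in both problems, with no constraint qualification. The proof first
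minimizes the dual objective over the multipliers, and then builds an optimal
matching by randomizing over finitely many ways of breaking ties. It uses only
compactness and separation in Euclidean space and the bounded convergence
theorem. No functional analysis, error bound, minimax theorem, or linear
programming duality is needed.
\end{abstract}

\section{Introduction}

Monge--Kantorovich duality links efficient matchings to the prices that
support them. \citet{Yokote2026} proves a version of it for markets in which a
continuum of agents is assigned to finitely many alternatives, and the masses
assigned to the alternatives must satisfy linear equalities and inequalities.
As soon as these constraints can be met, an optimal matching and optimal
multipliers exist, and there is no duality gap. In particular, no Slater
condition is required.

The original proof has two substantial parts. The first produces an optimal
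matching by Hahn--Banach separation in a space of continuous functions,
followed by the Riesz--Markov theorem. The second produces optimal multipliers.
It shows by a coupling construction that welfare is Lipschitz in the masses
assigned to the alternatives, deduces an exact penalty from Hoffman's error
bound, and applies Sion's minimax theorem.

This paper proves the same theorem in little more than a page, with none of
these ingredients. We reverse the order and look for the multipliers first. The
obstacle is that approximately optimal multipliers may diverge in some
direction. But the alternatives that are penalized in this direction are
eventually chosen by nobody, so one can take a step backward without raising
the dual objective. Any small charge on the size of the multipliers therefore
prevents divergence. Once optimal multipliers are available, they determine
every agent's choice up to ties, and what remains is a finite problem. Either
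some lottery over tie-breaking orders satisfies the constraints and
complementary slackness, or a separating hyperplane gives a direction in which
the dual objective decreases.

We also record two applications of the argument. It covers markets with
indivisible goods and unbounded valuations, and it yields an optimal matching
that mixes only a few deterministic ones.

\subsection*{Related literature}

The theorem, the reduction of the dual to a function of the multipliers, and
the routine weak duality step are taken from \citet{Yokote2026}. The closest
earlier result that we know is due to \citet{BansilKitagawa2023}, who prove
duality and dual attainment for semi-discrete transport with a convex fee on
the finite marginal. Their argument suggests a second route to the theorem:
take the fee to be the convex indicator of the feasible polytope, and recover
the multipliers by linear programming duality. That route also needs
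Fenchel--Rockafellar duality in a space of continuous functions, the Riesz
representation theorem, and a compactness argument for $c$-transforms.
\citet{MoameniTemgoua2026} obtain dual attainment with two fixed marginals and
finitely many linear constraints on the plan. They assume a Slater-type
condition or an error bound, and build on classical Kantorovich duality. The
proof below invokes no duality theorem and puts no topology on a space of
functions or measures.

Both of our main steps adapt classical ideas. Penalizing the norm and then
stepping back along a limiting direction is the recession method for
noncoercive problems of \citet{Baiocchi1988} and \citet{Auslender1996}. Reading
a transport plan off the first-order condition of the dual is familiar from
\citet{Gangbo1994} and, in the semi-discrete case, from
\citet{Aurenhammer1998}. Our tie-breaking argument is an elementary substitute
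for the formula for the subdifferential of an integral, which
\citet{Yokote2026} uses to study t\^atonnement. Our contribution is to show
that these two ideas, in their most elementary form, suffice for the whole
theorem.

Section~\ref{sect-duality} states the theorem and the two lemmas behind it.
The applications are in Section~\ref{sect-applications}, and closing comments
are in Section~\ref{sect-conclude}. The proof is in Section~\ref{sect-proof},
which can be read directly after Section~\ref{sect-duality}.

\section{Yokote's variant of Monge--Kantorovich duality}
\label{sect-duality}

Agent types are distributed according to a Borel probability measure $\tau$ on
a compact set $T\subseteq\R^m$. The alternatives form a nonempty finite set
$X$, and the surplus $\Phi:T\times X\to\R$ is continuous. We write $\Pi$ for
the set of \textbf{matchings}, that is, Borel probability measures on
$T\times X$. The marginals of $\pi\in\Pi$ are denoted by $\pi^T$ and $\pi^X$,
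the latter regarded as a vector in $\R^X$. The constraints are given by
matrices $A\in\R^{k\times|X|}$ and $B\in\R^{\ell\times|X|}$, with columns $A_x$
and $B_x$, and by vectors $a\in\R^k$ and $b\in\R^\ell$, where $k,\ell\geq0$.
The primal and dual problems are
\begin{align*}
\textup{(P)}\qquad
&\sup_{\pi\in\Pi}\int_{T\times X}\Phi\,d\pi\\
&\text{subject to }\pi^T=\tau,\quad A\pi^X\leq a,\quad B\pi^X=b;\\[0.5em]
\textup{(D)}\qquad
&\inf_{u\in C(T),\ p\in\R^k_+,\ q\in\R^\ell}
 \left\{\int_Tu\,d\tau+a\cdot p+b\cdot q\right\}\\
&\text{subject to }u(t)+A_x\cdot p+B_x\cdot q\geq\Phi(t,x)
 \quad\text{for $\tau$-a.e.\ $t$ and all $x$.}
\end{align*}
Their values are $\valP$ and $\valD$, with $\sup\emptyset=-\infty$.

\begin{theorem}[\citealp{Yokote2026}]\label{thm-main}
Assume that \textup{(i)} \textup{(P)} is feasible, or that \textup{(ii)}
$\valD>-\infty$. Then \textup{(P)} and \textup{(D)} both have optimal
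solutions, and $\valP=\valD\in\R$.
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sect-proof}.
\end{proof}

To treat all constraints alike, we write each equality as two inequalities.
Let $N:=k+2\ell$, and define the \textbf{slack} of an alternative $x$ and of a
matching $\pi$ by
\begin{align*}
g_x&:=(a-A_x,\ b-B_x,\ B_x-b)\in\R^N,\\
g(\pi)&:=\int_{T\times X}g_x\,d\pi(t,x)=(a-A\pi^X,\ b-B\pi^X,\ B\pi^X-b).
\end{align*}
Thus $\pi$ is feasible for (P) exactly when $\pi^T=\tau$ and $g(\pi)\geq0$. For
$z\in\R^N$, put
\[
V(z,t):=\max_{x\in X}\{\Phi(t,x)+g_x\cdot z\},
\qquad
F(z):=\int_TV(z,t)\,d\tau(t),
\]
and let the \textbf{demand set} $D(z,t)$ consist of the alternatives that
attain the maximum. The function $F$ is continuous, because
\begin{equation}\label{eq-lip}
|V(z,t)-V(z',t)|\leq\max_{x\in X}|g_x\cdot(z-z')|.
\end{equation}
Given $z=(p,q^+,q^-)\in\R^N_+$, set $q:=q^+-q^-$ and
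\[
u(t):=V(z,t)-a\cdot p-b\cdot q
=\max_{x\in X}\{\Phi(t,x)-A_x\cdot p-B_x\cdot q\}.
\]
Then $u$ is continuous, and
\begin{equation}\label{eq-dualpoint}
(u,p,q)\text{ is feasible for (D) and has objective value }F(z).
\end{equation}

The theorem rests on two lemmas, proved in Sections~\ref{sect-step2}
and~\ref{sect-step3}. The first supplies the multipliers, and the second the
matching.

\begin{lemma}\label{lem-min}
If $F$ is bounded below on $\R^N_+$, then it has a minimizer on $\R^N_+$.
\end{lemma}

\begin{lemma}\label{lem-ties}
If $z$ minimizes $F$ on $\R^N_+$, then there is a matching $\pi$ such that
\[
\pi^T=\tau,\qquad x\in D(z,t)\ \text{ for $\pi$-a.e.\ }(t,x),\qquad
g(\pi)\geq0,\qquad g(\pi)\cdot z=0.
\]
\end{lemma}

\begin{remark}\label{rem-general}
The proofs of the lemmas are valid on any probability space $(T,\tau)$.
Lemma~\ref{lem-min} needs only that $\Phi$ is bounded and measurable, and
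Lemma~\ref{lem-ties} only that each $\Phi(\cdot,x)$ is integrable.
Integrability is not enough for Lemma~\ref{lem-min}: if $\tau$ is the standard
exponential distribution, $X=\{0,1\}$, $\Phi(t,x)=tx$, and the only constraint
is $\pi^X_1\leq0$, then $F(z)=e^{-z}$ for $z\geq0$.
\end{remark}

\section{Applications}
\label{sect-applications}

\subsection{Markets with indivisible goods}

In the market of \citet{AWW2013}, $G$ is a nonempty finite set of goods,
$X=\{0,1\}^G$ is the set of bundles, $\Phi(t,x)$ is the value of bundle $x$ to
type $t$, and $s\in(0,1)^G$ is the supply. A vector $q\in\R^G$ is an
\textbf{equilibrium price} if some matching $\pi$ with $\pi^T=\tau$ and
$\int x\,d\pi=s$ is concentrated on pairs $(t,x)$ in which $x$ maximizes
$\Phi(t,x)-q\cdot x$. For compact $T$, \citet{Yokote2026} shows that
equilibrium prices exist and are the minimizers of
\[
L(q):=\int_T\max_{x\in X}\{\Phi(t,x)+(s-x)\cdot q\}\,d\tau(t).
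\]
Lemma~\ref{lem-ties} gives this without compactness.\footnote{The existence
assertion is not new. It is stated by \citet{AWW2013}, and
\citet{Yokote2026} reports that Azevedo and Yokote have repaired the original
proof without assuming compactness.}

\begin{proposition}
Let $(T,\tau)$ be any probability space, and let each $\Phi(\cdot,x)$ be
integrable. Then $L$ has a minimizer, and its minimizers are exactly the
equilibrium prices.
\end{proposition}

\begin{proof}
Let $\delta:=\min_{j\in G}\min\{s_j,1-s_j\}>0$. Evaluating the maximand at the
bundle of goods with negative prices gives
$L(q)\geq\delta\|q\|_1-\int\max_x|\Phi(t,x)|\,d\tau$. As $L$ is continuous, it
has a minimizer. With $k=0$, $B_x=x$, and $b=s$, we have
$F(q^+,q^-)=L(q^+-q^-)$, so every minimizer of $L$ is an equilibrium price by
Lemma~\ref{lem-ties} and Remark~\ref{rem-general}. Conversely, if $q$ is an
equilibrium price with matching $\pi$, then $L(q)=\int\Phi\,d\pi\leq L(q')$ for
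every $q'\in\R^G$.
\end{proof}

\subsection{The form of optimal matchings}

We return to the setting of Section~\ref{sect-duality}. A matching is
\textbf{deterministic} if it is the distribution under $\tau$ of $(t,x(t))$ for
a measurable map $x:T\to X$.

\begin{proposition}
If \textup{(P)} is feasible, then it has a solution that is a convex
combination of at most $k+\ell+1$ deterministic matchings.
\end{proposition}

\begin{proof}
Section~\ref{sect-step3} constructs a solution as a convex combination of
deterministic matchings $\pi_\succ$, and shows that every convex combination of
them with the same slack is a solution. All slacks lie in a subspace of
dimension $k+\ell$, so $k+\ell+1$ of these matchings suffice by
Carath\'eodory's theorem.
\end{proof}

\section{Concluding remarks}
\label{sect-conclude}

Although (P) is an infinite-dimensional linear program, its duality theory can
be developed in the finite-dimensional space of multipliers. The proof also
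shows why no constraint qualification is needed. Surplus is bounded, and the
slack of an alternative is the same for all types. A sufficiently penalized
alternative is therefore abandoned by all types, and penalizing it further
achieves nothing.

\section{Proof of Theorem~\ref{thm-main}}
\label{sect-proof}

The argument has three steps.
\begin{itemize}
\item Step 1: Weak duality holds, and $F$ is bounded below
(Section~\ref{sect-step1}).
\item Step 2: $F$ has a minimizer (Section~\ref{sect-step2}).
\item Step 3: A minimizer of $F$ yields solutions of both problems
(Section~\ref{sect-step3}).
\end{itemize}

\subsection{Proof of weak duality}
\label{sect-step1}

Let $\pi$ be feasible for (P) and $(u,p,q)$ for (D). Since $\pi^T=\tau$, the
dual constraint holds $\pi$-a.e. Integrating it gives
\[
\int\Phi\,d\pi
\leq\int u\,d\tau+(A\pi^X)\cdot p+(B\pi^X)\cdot q
\leq\int u\,d\tau+a\cdot p+b\cdot q.
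\]
Hence $\valP\leq\valD$, and (i) implies (ii). Under either condition,
\eqref{eq-dualpoint} gives $F\geq\valD>-\infty$ on $\R^N_+$.

\subsection{Proof of the existence of a minimizer of $F$}
\label{sect-step2}

\begin{proof}[Proof of Lemma~\ref{lem-min}]
Let $M:=\sup|\Phi|$ and $c:=\inf_{\R^N_+}F$. If $z\geq0$ and $x\in D(z,t)$ for
some $t$, then $g_{x'}\cdot z\leq g_x\cdot z+2M$ for all $x'\in X$, and
therefore
\begin{equation}\label{eq-demanded}
c\leq F(z)\leq g_x\cdot z+3M.
\end{equation}

For each $n\geq1$, let $z^n$ minimize $F(z)+\|z\|_1/n$ on $\R^N_+$. Such a
point exists because $F$ is continuous and bounded below. If $(z^n)$ has a
convergent subsequence, then its limit minimizes $F$, since
$F(z^n)\leq F(z)+\|z\|_1/n$ for all $z\geq0$.

Otherwise $\|z^n\|_1\to\infty$, and along a subsequence $z^n/\|z^n\|_1\to h$,
where $h\geq0$ and $\|h\|_1=1$. Along this subsequence, $z^n_i\to\infty$
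whenever $h_i>0$, and $g_x\cdot(z^n-h)\to-\infty$ whenever $g_x\cdot h<0$. So
we can fix $n$ such that $z^n-h\geq0$ and, by \eqref{eq-demanded}, no $x$ with
$g_x\cdot h<0$ belongs to $D(z^n-h,t)$ for any $t$. For every $t$, choosing
$x\in D(z^n-h,t)$ gives
\[
V(z^n-h,t)=\Phi(t,x)+g_x\cdot z^n-g_x\cdot h\leq V(z^n,t).
\]
Thus $F(z^n-h)\leq F(z^n)$, while $\|z^n-h\|_1=\|z^n\|_1-1$. This contradicts
the choice of $z^n$.
\end{proof}

\subsection{Proof of strong duality and the existence of optimizers}
\label{sect-step3}

\begin{proof}[Proof of Lemma~\ref{lem-ties}]
For each linear order $\succ$ on $X$, let $x_\succ(t)$ be the highest-ranked
element of $D(z,t)$. This map is measurable because the sets
$\{t:x\in D(z,t)\}$ are. Let $\pi_\succ$ be the distribution of
$(t,x_\succ(t))$ under $\tau$. Every convex combination of the finitely many
matchings $\pi_\succ$ has the first two required properties. It therefore
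suffices to show that the polytope $Y$ meets the closed convex cone $K$, where
\[
Y:=\operatorname{conv}\{g(\pi_\succ):{\succ}\text{ is a linear order on }X\},
\qquad
K:=\{w\in\R^N_+:w\cdot z=0\}.
\]

Suppose that they are disjoint. Then a hyperplane separates them strictly, and
since $K$ is a cone, there is $h\in\R^N$ with
\[
y\cdot h<0\leq w\cdot h\qquad\text{for all }y\in Y\text{ and }w\in K.
\]
If $z_i=0$, then the $i$th unit vector lies in $K$, so $h_i\geq0$. Hence
$z+\varepsilon h\geq0$ for all small $\varepsilon>0$.

Let $\succ$ rank the alternatives in decreasing order of $g_x\cdot h$, with
ties broken arbitrarily. For each $t$, the alternative $x_\succ(t)$ is still
demanded at $z+\varepsilon h$ when $\varepsilon>0$ is small enough: it gains at
least as much as any other element of $D(z,t)$, and the alternatives outside
$D(z,t)$ were strictly worse at $z$. So
$[V(z+\varepsilon h,t)-V(z,t)]/\varepsilon\to g_{x_\succ(t)}\cdot h$ pointwise
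as $\varepsilon\downarrow0$. These quotients are uniformly bounded by
\eqref{eq-lip}. Minimality of $z$ and bounded convergence now give
\[
0\leq\lim_{\varepsilon\downarrow0}\frac{F(z+\varepsilon h)-F(z)}{\varepsilon}
=\int_Tg_{x_\succ(t)}\cdot h\,d\tau(t)=g(\pi_\succ)\cdot h<0,
\]
a contradiction.
\end{proof}

To finish the proof of Theorem~\ref{thm-main}, take a minimizer $z$ of $F$ on
$\R^N_+$, which exists by Steps 1 and 2, and take $\pi$ from
Lemma~\ref{lem-ties}. Then $\pi$ is feasible for (P), and
\[
\valP\geq\int\Phi\,d\pi
=\int\bigl(\Phi(t,x)+g_x\cdot z\bigr)\,d\pi
=F(z)\geq\valD\geq\valP.
\]
All terms therefore equal the real number $F(z)$. Hence $\pi$ solves (P), and
the triple $(u,p,q)$ in \eqref{eq-dualpoint} solves (D). \qed

\end{document}
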